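# On Learning Hereditary Classes of Categorial Dependency Grammars from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Béchet, Dikovsky, Foret and Moreau proved that $k$-valued Categorial Dependency Grammars (CDGs) are learnable from strings in Gold's model when optional and iterative types are excluded. We replace both hypotheses by a necessary and sufficient condition: a class of their grammars that is closed under deleting lexical entries is learnable from strings if and only if it has no limit point. The learner is computable whenever the class is recursively enumerable. The same holds for context-free grammars with erasing rules. For $k$-valued CDGs we also obtain exact conditions on optional and iterative types and on multiple discontinuous dependencies, as well as learnable classes of infinite elasticity.

## 1 Introduction

Categorial dependency grammars assign to each word types that list its governor and its subordinates. Polarized valencies express discontinuous dependencies. Optional and iterative arguments express subordinates that may be absent or repeated, such as modifiers.

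Extending the work of Kanazawa (1998) on classical categorial grammars, Béchet et al. (2004) proved that $k$-valued CDGs without optional or iterative arguments have finite elasticity, and hence are learnable from strings. They also showed that either kind of argument creates a limit point, even among rigid grammars. Later work admits iteration by restricting its use and giving the learner dependency structures (Béchet et al. 2010; Béchet and Foret 2016, 2024). For strings, the 2004 theorem has to our knowledge remained the strongest published positive result.

In this paper we show that limit points are the only obstacle to learning from strings in any class closed under deleting entries. Neither the number of types per word nor the use of optional and iterative arguments is restricted. The result extends to the later CDGs with potentials (Dekhtyar et al. 2015), under a boundedness condition that cannot be dropped.

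The 2004 proof follows Shinohara (1991). It rests on the fact that the minimal grammars covering a finite sample define finitely many languages. With optional arguments this is false. Our main step is to prove that these languages are nevertheless *well-quasi-ordered* by inclusion.

This yields the M-finite thickness of Moriyama and Sato (1993) and Sato (1995). The passage from that property to learnability belongs to their theory, and we claim no novelty for it. Earlier, Uemura and Sato (2003) applied M-finite thickness to a special class of erasing formal systems, and Shinohara and Arimura (2000) applied Higman's lemma to unions of pattern languages.

## 2 Categorial Dependency Grammars

### 2.1 Syntactic types

We fix a finite vocabulary $W$ and a countably infinite set of *names* (elementary categories) containing $S$. The categories and the calculus are those of Béchet et al. (2004).

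**Definition 1** A *category* has the form $[l_m\backslash\cdots\backslash l_1\backslash H/r_1/\cdots/r_p]$, with $m,p\ge0$. Its *head* $H$ is a name, a negative valency $v\in\{\swarrow A,\searrow A\}$, or an anchored negative valency $\#(v)$. An *argument* $l_i$ or $r_i$ is one of $A$, $A^+$, $A^?$, $A^*$, $\#(v)$, or a positive valency ($\nwarrow A$ on the left, $\nearrow A$ on the right). Here $A$ is a name.

The following rules and their mirror images apply in any context:

- **L.** $A\,[A\backslash\alpha]\vdash\alpha$.
- **I.** $A\,[A^*\backslash\alpha]\vdash[A^*\backslash\alpha]$.
- **R.** $A\,[A^+\backslash\alpha]\vdash[A^*\backslash\alpha]$.
- **O.** $A\,[A^?\backslash\alpha]\vdash\alpha$.
- **Ω.** $[A^*\backslash\alpha]\vdash\alpha$ and $[A^?\backslash\alpha]\vdash\alpha$.
- **A.** $\#(v)\,[\#(v)\backslash\alpha]\vdash v\,\alpha$.
- **D.** $(\swarrow A)\,\Gamma\,[(\nwarrow A)\backslash\alpha]\vdash\Gamma\alpha$, if none of $\swarrow A$, $\#(\swarrow A)$, $\nwarrow A$ occurs in $\Gamma$.

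The arguments $A^?$ and $A^*$ are called *omissible*. A category is *plain* if it has no omissible argument, and *local* if it contains no valency. An *expansion* replaces each $A^?$ by at most one copy of $A$, and each $A^*$ by any number of copies.

Deleting all omissible arguments gives the *skeleton* of a category. Each gap of the skeleton thus holds a possibly empty sequence of omissible arguments, called a *run*. The set of expansions of a run $\sigma$ is denoted $K(\sigma)$.

**Lemma 2**

(a) *$\Gamma\vdash^*S$ if and only if $\Gamma'\vdash^*S$ for some expansion $\Gamma'$ of $\Gamma$.*

(b) *If a string of $n$ plain categories reduces to $S$, it has at most $2n$ arguments in total. If it has an argument $A$, one of its categories has head $A$.*

**Proof:** (a) Given a proof from $\Gamma$, replace each omissible argument of $\Gamma$ by one copy of its name for each step **I** or **O** applied to it. These steps become steps **L**, and its step **Ω**, if any, disappears. Conversely, turn the steps **L** on copies back into steps **I** or **O**, and apply **Ω** whenever an argument with no copy left is outermost. The side condition of **D** is unaffected.

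(b) Each argument is first used by its own step **L**, **R**, **D** or **A**. The first three shorten the string, and no rule lengthens it. Rule **A** removes the anchor of a head, which happens at most once per category. Finally, an argument $A$ cancels against a category reduced to its head $A$. ■

### 2.2 Grammar definition

We allow two extensions of the 2004 grammars. The first lets a word take part in any number of discontinuous dependencies. These are labelled by *links*, taken from a separate countable set. A link stands for a pair of dual valencies, read as an opening and a closing bracket.

**Definition 3** A *potential* assigns to each link a pair $(p,q)\in\mathbb N^2$ of *multiplicities*, equal to $(0,0)$ for all but finitely many links. The word closes $p$ dependencies and then opens $q$.

A sequence $(p_1,q_1)\cdots(p_n,q_n)$ has *heights* $h_0=0$ and $h_i=h_{i-1}-p_i+q_i$. It is *balanced* if $h_{i-1}\ge p_i$ for all $i$ and $h_n=0$. Its *load* is then $\sum q_i=\sum p_i$. A sequence of potentials is balanced if it is balanced on every link.

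The second extension lets argument lists be described by rules.

**Definition 4** A *grammar* is a finite set of entries and frame rules.

- An *entry* $w\mapsto\alpha^\theta$ consists of a word, a category and a potential. The category may have *variables* among its arguments.
- A *frame rule* $X\to\gamma$ rewrites a variable to a possibly empty sequence of variables and non-omissible arguments.

An *expansion* of an entry expands its omissible arguments and rewrites its variables completely, provided the result is a category. An *analysis* of $w_1\cdots w_n$ is a sequence of expansions $w_i\mapsto\alpha_i^{\theta_i}$ such that $\alpha_1\cdots\alpha_n\vdash^*S$ and $\theta_1\cdots\theta_n$ is balanced. The language $L(G)$ consists of the sentences that have an analysis.

By Lemma 2(a), grammars with zero potentials and no frame rules are exactly those of 2004. Local categories with arbitrary potentials give the format of Dekhtyar et al. (2015). Frame rules express, for instance, iterated choices ($X\to\varepsilon\mid AX\mid BX$) and iterated discontinuous dependencies ($X\to\varepsilon\mid(\nwarrow A)X$).

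Membership is uniformly decidable. Indeed, Lemma 2(b) leaves a finite, computable set of expansions to try, and every rule shortens the string or removes an argument.

### 2.3 Classes of grammars

**Definition 5** A grammar is *$k$-valued* if it has at most $k$ entries per word, and *rigid* if $k=1$. It is *reduced* for a finite set $T$ of sentences if its language includes $T$ and that of no proper subset of the grammar does.

A class is *hereditary* if it contains all subsets of its grammars. It is *tame* if, for every $n$, some number $b(n)$ bounds the load of every link in every analysis of a sentence of length at most $n$ by a grammar of the class.

**Every class of 2004 grammars is tame**, since their potentials are zero. More generally, a class is tame if, for each link of each grammar, all the $p$'s or all the $q$'s are below a fixed bound.

**Lemma 6** *For all $m,b$ there are a finite set $F$ of names and a finite set $\Theta$ of potentials with the following property. Suppose that $G$ has at most $m$ entries, multiplicities at most $b$, and at most $m$ names occurring outside omissible arguments. Then $G$ can be* normalized *to an equivalent grammar over $F$ and $\Theta$ by renaming, deleting the omissible arguments with names outside $F$, and deleting duplicate links.*

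**Proof:** Let $F$ consist of $S$ and $m$ other names. Permute the names, fixing $S$, so that all those occurring outside omissible arguments lie in $F$. A name outside $F$ is not a head. By Lemma 2(b), an omissible argument bearing it has no copy in any analysis, so it can be deleted.

Each link defines a function from the entries to $\{0,\dots,b\}^2$. Links defining the same function impose the same condition on every sequence of entries. Keep one link for each function, and rename these links into a fixed set of size $(b+1)^{2m}$. ■

## 3 Learnability, finite elasticity and limit points

A *learner* maps finite sequences of sentences to grammars. It *identifies* $L$ if, on every enumeration of $L$, its output stabilizes on a grammar for $L$ (Gold 1967). A class is *learnable* if one learner identifies all its languages. We say explicitly when the learner is computable. Properties of classes of languages are also applied to classes of grammars.

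**Definition 7** A class has *infinite elasticity* if there are sentences $e_i$ and languages $L_i$ in the class with $e_0,\dots,e_{i-1}\in L_i$ and $e_i\notin L_i$ for all $i$. Otherwise it has *finite elasticity*. A *limit point* is a language of the class that is the union of an infinite strictly ascending chain in the class.

Finite elasticity excludes infinite strictly ascending chains, and hence limit points.

**Theorem 8** [Angluin 1980] *In a learnable class, every language $L$ has a finite subset $T$ such that no language $L'$ of the class satisfies $T\subseteq L'\subsetneq L$.*

In particular, a learnable class has no limit point.

**Definition 9** A class has *M-finite thickness* if, for every finite $T$, its languages including $T$ have finitely many minimal members, and each of these languages includes a minimal one.

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has an infinite non-decreasing subsequence. Finite products of wqos are wqos. A family of sets that is wqo by inclusion has finitely many minimal members, and each member includes one of them.

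A *subword* of a string is obtained by deleting letters, and ${\downarrow}K$ is the set of subwords of members of $K$. The set $K$ is *downward closed* if $K={\downarrow}K$. Over a finite alphabet $\Sigma$, an *atom* is a set $\{\varepsilon,a\}$ with $a\in\Sigma$, or a set $B^*$ with $B\subseteq\Sigma$. A *product* is a concatenation of atoms.

**Theorem 10**

(a) [Higman 1952] *Finite sequences over a wqo are wqo by embedding.*

(b) [Jullien 1969; Abdulla et al. 2004] *Every downward closed language over a finite alphabet is a finite union of products. In particular, it is regular.*

We shall use a well-known consequence.

**Corollary 11** *The downward closed languages over a finite alphabet are wqo by inclusion.*

**Proof:** There are finitely many atoms, and each contains $\varepsilon$. So products are wqo by inclusion, by (a). A second use of (a) gives the same for finite unions of products. ■

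## 4 Limit points and other obstacles to learning

We first identify two sources of limit points. Section 6 will show that there is no other for the following classes.

**Definition 12** Let $\mathcal R$ be a set of runs that contains the empty run and is closed under permutations of names. Let $\mathcal P\subseteq\mathbb N^2$ contain $(0,0)$, $(0,1)$ and $(1,0)$. The class $\mathcal G_k(\mathcal R,\mathcal P)$ consists of the $k$-valued grammars without frame rules whose runs lie in $\mathcal R$ and whose potentials take values in $\mathcal P$. Consider the conditions:

- **(C1)** For every finite set $F$ of names, there are finitely many sets $K(\sigma)\cap F^*$ with $\sigma\in\mathcal R$.
- **(C2)** For every $\ell$, the balanced sequences in $\mathcal P^\ell$ have bounded load.

**Theorem 13** *If (C1) or (C2) fails, then $\mathcal G_k(\mathcal R,\mathcal P)$ has a limit point for some $k$ and $W$. If (C2) fails, rigid grammars with plain local categories suffice.*

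**Proof for (C1):** The sets $K(\sigma)\cap F^*$ are downward closed. If there are infinitely many, Corollary 11 gives a strictly ascending chain $K_n=K(\sigma_n)\cap F^*$. After permuting names, $S$ occurs neither in $F$ nor in any $\sigma_n$.

Take $W=F\cup\{c\}$, with entries $c\mapsto[S/\sigma_n]$ and $A\mapsto A$ for $A\in F$. The sentences are $c$ followed by the reversal of a member of $K_n$. The union of these languages is regular by Theorem 10(b). A finite automaton therefore gives it a grammar with categories of the forms $[A/B]$ and $A$, which is $k$-valued for some $k$. ■

**Proof for (C2):** In a balanced sequence, $q_i\le h_i$. So there are $1\le s<\ell$ and balanced sequences $\pi_n\in\mathcal P^\ell$ whose heights $N_n$ at position $s$ strictly increase. Put $C_1=S$ and take the entries

$$c_i\mapsto[C_i/C_{i+1}]\ \ (i\ne s,\ell),\qquad c_s\mapsto[C_s/A],\qquad c_\ell\mapsto C_\ell,$$

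$$a\mapsto[A/A],\qquad e\mapsto[A/C_{s+1}],\qquad b\mapsto[C_{s+1}/C_{s+1}].$$

These categories accept exactly the sentences $c_1\cdots c_s\,a^i e\,b^j c_{s+1}\cdots c_\ell$.

On a single link, give $c_1,\dots,c_\ell$ the pairs of $\pi_n$, and give $a,e,b$ the pairs $(1,0),(0,0),(0,1)$. Balance then means $i=j\le N_n$. The union of these languages is defined by $i=j$. It is obtained by giving $(0,1)$ to $a$, $(1,0)$ to $b$, and $(0,0)$ to the other words. ■

Thus the 2004 theorem does not extend to arbitrary potentials. The next result shows that neither hypothesis of our main theorem can be dropped.

**Theorem 14** *There are two unlearnable classes without infinite strictly ascending chains: one is tame and 2-valued, and the other is hereditary and rigid.*

**Proof for the tame class:** For each prime $p$, take

$$c\mapsto[S/\underbrace{A^?/\cdots/A^?}_{p}],\quad c\mapsto[S/B^*],\quad a\mapsto A,\quad a\mapsto[B/\underbrace{A/\cdots/A}_{p-1}].$$

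The languages $\{ca^j: j\le p\text{ or }p\mid j\}$ are pairwise incomparable proper subsets of $ca^*$. Each finite subset of $ca^*$ lies in one of them. Add a rigid grammar for $ca^*$ and apply Theorem 8. ■

**Proof for the hereditary class:** Give $c$ the category $[S/Z/E^+/D^+/B^+/A^+]$, and give $a,b,d,e,z$ the categories $A,B,D,E,Z$. Let one link be opened once by $a$ and closed once by $e$. Let another be opened once by $b$ and closed once by $d$. This grammar $G_*$ generates

$$\{c\,a^ib^jd^je^iz: i,j\ge1\}.$$

For $n\ge2$, obtain $G_n$ by adding a third link, on which $c,a,b,d,e,z$ have the pairs

$$(0,n^2),\ (0,1),\ (n,0),\ (0,n),\ (1,0),\ (n^2,0).$$

This adds the condition $nj\le n^2+i$. For $n<n'$, the pair $(i,j)=(1,n')$ satisfies it for $n'$ but not for $n$. The pair $(nj,j)$ with $j$ large satisfies it for $n$ but not for $n'$.

So the $L(G_n)$ are pairwise incomparable proper subsets of $L(G_*)$, and each finite subset of $L(G_*)$ lies in one of them. Every proper subset of any of these grammars generates $\emptyset$. Add all those subsets and apply Theorem 8. ■

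## 5 Hereditary tame classes without limit points are learnable from strings

**Theorem 15 (Main theorem)** *Let $\mathcal G$ be a hereditary tame class of grammars, for instance any hereditary class of CDGs in the sense of Béchet et al. (2004).*

1. *One learner, with outputs in $\mathcal G$, identifies every language of $\mathcal G$ that is not a limit point of $\mathcal G$. It is computable if $\mathcal G$ is recursively enumerable.*
2. *$\mathcal G$ is learnable if and only if it has no limit point.*
3. *$\mathcal G$ has finite elasticity if and only if it has no infinite strictly ascending chain of languages.*

*The same holds for every class of context-free grammars over a fixed finite alphabet that is closed under deleting rules. Erasing and unit rules are allowed.*

### 5.1 Context-free grammars of bounded weight

Call a symbol of a context-free grammar *solid* if it does not derive $\varepsilon$. Terminals are solid. The right side of a rule has at least as many solid occurrences as its left side.

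The rule is *light* if these numbers are equal, and *heavy* otherwise. The *weight* of a heavy rule is the number of solid occurrences on its right side. Light rules have weight zero. The weight of a grammar is the sum of the weights of its rules. Note that a derivation of $\varepsilon$ uses only light rules.

**Lemma 16** *The rules used in a derivation tree of a string of length $\ell$ have total weight at most $3\ell$.*

**Proof:** The case $\ell=0$ was just noted. For a node $v$ whose yield has length $\ell_v\ge1$, let $\omega(v)$ be the total weight of the rule occurrences in its subtree. Let $s(v)$ be $1$ if its symbol is solid, and $0$ otherwise. We prove by induction that

$$\omega(v)+s(v)\le3\ell_v-2.$$

This holds at terminal leaves. Children with empty yield are not solid and contribute no weight.

Suppose $v$ has exactly one child $v'$ with nonempty yield. The rule at $v$ then has weight $s(v')-s(v)$. Hence $\omega(v)+s(v)=\omega(v')+s(v')$.

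If $v$ has $t\ge2$ such children $v_1,\dots,v_t$, then

$$\omega(v)+s(v)\le1+\sum_i\bigl(\omega(v_i)+s(v_i)\bigr)\le1+3\ell_v-2t\le3\ell_v-2.\qquad■$$

**Lemma 17** *Over a fixed finite alphabet $\Sigma$, the languages of context-free grammars of weight at most $m$ are wqo by inclusion.*

The number of nonterminals, the number of rules and the lengths of the rules are all unbounded here.

**Proof:** Let the heavy rules of a grammar be $X_j\to\gamma_j$, for $1\le j\le t$. Then $t\le m$. Let $\gamma_0$ be the start symbol, and let $s_j\le\max(m,1)$ be the number of solid occurrences in $\gamma_j$.

Replace the $j$-th heavy rule by $X_j\to\langle j\rangle$, where $\langle j\rangle$ is a new terminal. Keep the original classification of symbols, and declare $\langle j\rangle$ solid exactly when $X_j$ is. For $0\le j\le t$, let $K_j$ be the set of terminal strings derived from $\gamma_j$ in the modified grammar. We make three observations.

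1. The original language consists of the strings over $\Sigma$ obtained from a member of $K_0$ by repeatedly replacing a letter $\langle j\rangle$ by a member of $K_j$. This follows by cutting derivation trees at the heavy rules. So the language depends monotonically on $(K_0,\dots,K_t)$.
2. Every modified rule preserves the number of solid occurrences. So every member of $K_j$ has exactly $s_j$ solid letters.
3. $K_j$ is closed under deleting non-solid letters. Such a letter comes from a step $X_i\to\langle i\rangle$ where $X_i$ derives $\varepsilon$ in the original grammar. That derivation uses only light rules, so it is still available.

By 2 and 3,

$$K_j=\{x\in{\downarrow}K_j: x\text{ has exactly }s_j\text{ solid letters}\}.$$

Now take an infinite sequence of grammars. Pass to a subsequence on which $t$, the numbers $s_j$ and the set of solid letters are constant. By Corollary 11, pass to a further subsequence on which every ${\downarrow}K_j$ is non-decreasing. Then every $K_j$ is non-decreasing, and by 1 so is the language. ■

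### 5.2 Reduced grammars

**Theorem 18** *Let $\mathcal G$ be a tame class, or a class of context-free grammars over a fixed finite alphabet. For each finite $T$, the languages of the grammars of $\mathcal G$ reduced for $T$ are wqo by inclusion. If $\mathcal G$ is hereditary, it has M-finite thickness.*

**Proof:** Let $n$ be the total length of $T$. In a context-free grammar reduced for $T$, fix one derivation tree per member of $T$. Every rule occurs in these trees. So the weight is at most $3n$ by Lemma 16, and Lemma 17 applies.

Now let $G$ be a grammar of a tame class, reduced for $T$.

1. **Normalization.** Fix one analysis for each sentence of $T$, together with the frame derivations of its expansions. There are $n$ expansions, with at most $2n$ arguments in total. Since $G$ is reduced, every entry and every frame rule is used. Thus $G$ has at most $n$ entries, multiplicities at most $b(n)$, and at most $3n$ names occurring outside omissible arguments. By Lemma 6, we may assume that its names and potentials lie in finite sets $F$ and $\Theta$ independent of $G$.

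2. **Coding.** Write an entry $w\mapsto[l_m\backslash\cdots\backslash l_1\backslash H/r_1/\cdots/r_p]^\theta$ as the string
$$l_m\cdots l_1\,\langle w,H,\theta\rangle\,r_1\cdots r_p.$$
Expansions become strings over a finite alphabet independent of $G$, made of triples and non-omissible arguments.

3. **A grammar for the expansions.** Let $\widehat G$ be the context-free grammar with a new start symbol $Z$ and the following rules:
   - $Z\to e$, for each coded entry $e$;
   - the frame rules of $G$;
   - $A^?\to\varepsilon\mid A$ and $A^*\to\varepsilon\mid A\,A^*$ for $A\in F$, where $A^?$ and $A^*$ are nonterminals.

   The expansions of $G$ are the well-formed members of $L(\widehat G)$. Hence $L(\widehat G_1)\subseteq L(\widehat G_2)$ implies $L(G_1)\subseteq L(G_2)$.

4. **Weight.** All rules of the first two kinds occur in the derivations of the $n$ fixed expansions, whose total length is at most $3n$. By Lemma 16, these rules have total weight at most $9n$. Those of the third kind have total weight $2|F|$. Lemma 17 applies to the grammars $\widehat G$, which proves the first assertion.

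In a hereditary class, every grammar whose language includes $T$ has a subset in the class that is reduced for $T$. The finitely many minimal languages of these reduced grammars therefore satisfy Definition 9. ■

### 5.3 A learning algorithm

We now derive Theorem 15 from M-finite thickness, in the manner of Angluin (1980) and Sato (1995). We give the proof because we need a statement about individual languages.

Write $L^{\le n}$ for the sentences of $L$ of length at most $n$. "Almost all" means all but finitely many. Call $n$ a *threshold* for $L$ if every language $L'$ of the class with $(L')^{\le n}=L^{\le n}$ includes $L$.

**Lemma 19** *In a class with M-finite thickness:*

(a) *infinite elasticity implies an infinite strictly ascending chain;*

(b) *every language that is not a limit point has a threshold.*

**Proof:** Let $(L_i)$ be a sequence in the class, and let $X$ be a set each of whose members lies in almost all $L_i$. Let $\mathcal B_j$ consist of the minimal languages including $X^{\le j}$ that are included in infinitely many $L_i$.

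Each $\mathcal B_j$ is finite, and nonempty by the pigeonhole principle. Each member of $\mathcal B_{j+1}$ includes a member of $\mathcal B_j$. König's lemma gives a chain $M_0\subseteq M_1\subseteq\cdots$ with $M_j\in\mathcal B_j$. Its union includes $X$. If no $L_i$ includes $X$, then no $M_j$ does, so the chain does not stabilize.

For (a), apply this to an elasticity sequence, with $X=\{e_0,e_1,\dots\}$.

For (b), suppose $L$ has no threshold. Choose $L_i$ with $L_i^{\le i}=L^{\le i}$ and $L\not\subseteq L_i$, and put $X=L$. Each $M_j$ is included in infinitely many $L_i$, hence in $L$. So the chain has union $L$, and $L$ is a limit point. ■

Fix an enumeration $G_0,G_1,\dots$ of $\mathcal G$, and put $L_i=L(G_i)$. After reading $t$ sentences, forming a set $T$, the learner $\phi$ proceeds as follows.

1. For each $i\le t$, compute the least $n=n_t(i)\le t$ such that, for all $j\le t$,
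$$L_j^{\le n}=L_i^{\le n}\ \Longrightarrow\ L_i^{\le t}\subseteq L_j.$$
The value $n=t$ always qualifies.
2. Output $G_i$ for the least $i\le t$ with $L_i^{\le n_t(i)}\subseteq T\subseteq L_i$. If there is none, output $G_0$.

If the enumeration is computable, so is $\phi$.

**Proof of Theorem 15:** By Theorem 18, Lemma 19 applies. Let the target $L$ be a language of $\mathcal G$ that is not a limit point. Let $n$ be a threshold for $L$, and let $i_0$ be its least index. For large $t$ we have $n_t(i_0)\le n$ and $L^{\le n}\subseteq T$, so $i_0$ passes the test in step 2.

Let $i<i_0$. If $L\not\subseteq L_i$, then $i$ fails for all large $t$. Otherwise choose $x\in L_i\setminus L$, and let $t\ge\max(i_0,|x|)$. If $i$ passed, we would have

$$L_i^{\le n_t(i)}\subseteq T\subseteq L\subseteq L_i.$$

So $L$ and $L_i$ would agree up to length $n_t(i)$. Step 1 with $j=i_0$ would give $x\in L$, a contradiction. Thus $\phi$ converges to $G_{i_0}$.

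This proves 1. Assertion 2 follows from 1 and Theorem 8, and assertion 3 from Lemma 19(a). ■

## 6 Learning $k$-valued CDGs with optional and iterative categories

For $k$-valued grammars the criterion can be made explicit. In this section, grammars have no frame rules.

**Lemma 20** *Let $(G_i)$ be a sequence of $k$-valued grammars from a tame class. Suppose each member of a set $X$ lies in almost all $L(G_i)$. After passing to a subsequence, there are normalized forms $G_i'$ of subsets of the $G_i$, over one finite set $F$ of names, such that:*

- *the $G_i'$ differ only in their runs;*
- *each member of $X$ lies in almost all $L(G_i')$.*

**Proof:** In each grammar, label the entries of each word $w$ by distinct pairs $(w,j)$ with $1\le j\le k$. An analysis gives a string of labels. By a diagonal argument, we may assume that each label string arises from an analysis either in almost all $G_i$ or in finitely many. Call the strings of the first kind *persistent*.

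A sentence has finitely many label strings, so every member of $X$ has a persistent one. Keep in $G_i$ the entries whose labels occur in persistent strings. This gives the second property.

Finitely many persistent strings cover all these labels. Let $n$ bound their lengths. For large $i$, every retained entry is used in an analysis of length at most $n$. Its skeleton therefore has at most $2n$ arguments, and its multiplicities are at most $b(n)$. Normalize by Lemma 6. Each label now has finitely many possible skeletons and potentials, so these are constant on a subsequence. ■

### 6.1 Finite elasticity

**Theorem 21** *Let $\mathcal R$ be as in Definition 12 and satisfy (C1). Every tame class of $k$-valued grammars with runs in $\mathcal R$ has finite elasticity.*

**Proof:** Suppose $(e_i)$ and $(L(G_i))$ witness infinite elasticity. Apply Lemma 20 with $X=\{e_0,e_1,\dots\}$. Each run of $G_i'$ has an expansion set $K(\sigma)\cap F^*$ with $\sigma\in\mathcal R$. By (C1), there are only finitely many languages $L(G_i')$. One of them occurs infinitely often, and so includes $X$. But no $L(G_i)$ includes $X$. ■

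For example, (C1) holds for the runs in which no name occurs more than $r$ times. The case $r=0$, with zero potentials, is the theorem of Béchet et al. (2004).

**Corollary 22** *For $\mathcal R$ and $\mathcal P$ as in Definition 12, the following are equivalent:*

1. *$\mathcal G_k(\mathcal R,\mathcal P)$ is learnable for all $k$ and $W$;*
2. *it has finite elasticity for all $k$ and $W$;*
3. *(C1) and (C2) hold.*

*If these hold and $\mathcal R$ and $\mathcal P$ are recursively enumerable, the learners are computable.*

**Proof:** By Theorem 13, each of 1 and 2 implies 3. The class is hereditary, and (C2) makes it tame. So 3 implies 2 by Theorem 21, and then implies 1 by Theorem 15. ■

### 6.2 Unrestricted runs

With local categories, an analysis is given by an ordered tree of entries whose subtrees cover intervals of the sentence. A run $\sigma$ is filled by consecutive subtrees whose heads, read in the order of the arguments, spell a member of $K(\sigma)$. We call these subtrees *adjuncts*.

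**Definition 23** The class $\mathcal I_k$ consists of the $k$-valued grammars with local categories and multiplicities at most $k$ in which every adjunct, in every tree of an analysis, has a balanced sequence of potentials. Its subclass without optional arguments is $\mathcal I_k^*$.

In linguistic terms, adjuncts are islands: no discontinuous dependency crosses their boundary. Both classes are hereditary and tame.

**Theorem 24** *Let $L$ be generated by a grammar in $\bigcup_k\mathcal I_k$.*

1. *$L$ is a limit point of some $\mathcal I_k$ if and only if it includes a set $ux^*v$ with $x\ne\varepsilon$.*
2. *$L$ is a limit point of some $\mathcal I_k^*$ if and only if it includes a set $u\{x,y\}^*v$ with $xy\ne yx$.*

**Proof of necessity:** Apply Lemma 20 to a strictly ascending chain with union $L$, taking $X=L$. Then $L(G_i')\subsetneq L$, and adjuncts remain balanced after normalization.

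For each gap $g$ of the common skeletons, let $K_i(g)$ be the expansion set of its run in $G_i'$. By Corollary 11, we may assume that every $K_i(g)$ is non-decreasing in $i$. Write $\bigcup_iK_i(g)$ as a finite union of products. For each such product $P$, let $z_P\in P$ be the string listing, atom by atom, every letter of the atom once. Choose $m$ so that every $K_m(g)$ contains all its strings $z_P$.

Take $w\in L\setminus L(G_m')$ and a tree for $w$ in some $G_i'$. At each node and gap $g$, the heads of the adjuncts spell a member of one of the products $P$ for $g$. Divide these adjuncts into *blocks*, one for each atom of $P$. Call a block *starred* if its atom has the form $B^*$.

A starred block can be replaced by any sequence of copies of its members. The heads still spell a member of $P$, hence of $K_j(g)$ for large $j$. Deleting or inserting balanced factors preserves balance. So the new sentence belongs to $L$.

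If all starred blocks were empty, the heads at each gap would spell a subword of $z_P$. This would give $w\in L(G_m')$. Hence some starred block has a member, with yield $x\ne\varepsilon$, and replacement gives $ux^*v\subseteq L$.

Now suppose there are no optional arguments. Then $K_m(g)$ is also closed under repeating a letter in place. Assume that within every starred block the yields commute pairwise. Sort each such block by heads, in the order used in $z_P$. This changes no yield of a subtree, and it preserves the balance of the sentence and of each adjunct. The heads at each gap now spell a string obtained from $z_P$ by deleting and repeating letters. Again $w\in L(G_m')$, a contradiction.

So some starred block has two members with non-commuting yields $x,y$, and $u\{x,y\}^*v\subseteq L$. ■

**Proof of sufficiency:** Let $L=L(G)$ with $G\in\bigcup_k\mathcal I_k$, and let $Q$ be regular. Consider the strings of entries of $G$ whose categories reduce to $S$ and whose sentence is outside $Q$. They form a context-free language. Take a grammar for it in Greibach normal form, with start symbol $S$ on no right side.

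Turn each rule $A\to eB_1\cdots B_t$ into an entry with category $[A/B_t/\cdots/B_1]$ and with the word and potential of $e$. This gives a grammar $G_Q$ for $L\setminus Q$ with plain local categories. In particular, $G_\emptyset$ generates $L$.

Let $Q\subseteq L$ be $ux^*v$ in case 1, and $u\{x,y\}^*v$ in case 2. Replacing $u$ by $ux$, we may assume $u\ne\varepsilon$. Put, respectively,

$$Q_n=u\{\varepsilon,x\}^nv\qquad\text{or}\qquad Q_n=u(x^*y^*)^nv.$$

These sets increase to $Q$ without reaching it. In case 2 this holds because two non-commuting strings generate a free monoid, so that $(xy)^{n+1}\notin(x^*y^*)^n$.

Each $Q_n$ has a grammar with zero potentials and one entry for each position of $u$, $v$, $x$ and, in case 2, $y$. The first word of $x$ governs the rest of $x$, and likewise for $y$. The first word of $u$ has head $S$. It governs the rest of $u$, a run for the copies of $x$ and $y$, and the words of $v$. All other heads are distinct fresh names. Only the run depends on $n$, and in case 2 it has only iterative arguments.

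The union of this grammar with $G_Q$ generates $(L\setminus Q)\cup Q_n$. For one sufficiently large $k$, all these grammars and $G_\emptyset$ lie in $\mathcal I_k$, or in $\mathcal I_k^*$ in case 2. Hence $L$ is a limit point. ■

**Corollary 25** *For every $k$, each of the following families is learnable from strings:*

- *the languages of $\mathcal I_k$ that include no set $ux^*v$ with $x\neq\varepsilon$;*
- *the languages of $\mathcal I_k^*$ that include no set $u\{x,y\}^*v$ with $xy\ne yx$.*

*Within any recursively enumerable hereditary subclass, such as the grammars with zero potentials, the learner is computable.*

**Proof:** Combine Theorem 24 with Theorem 15(1). ■

Over $\{a,b,c\}$, the first family contains all the languages $\{ca^j:j\le n\}$, and the second contains all the languages $c(b^*a^*)^n$. These are the two chains used for the negative results of 2004. Both families therefore have infinite elasticity, already for $k=1$. Neither is contained in the class of the 2004 theorem for any number of types per word.

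## 7 Conclusion and perspectives

For hereditary tame classes, a limit point is the only possible reason for unlearnability from strings. The table collects the results. Its last two rows assume at least three words.

| Class | Learnable from strings | Finite elasticity |
|---|---|---|
| Hereditary and tame | iff no limit point | iff no infinite ascending chain |
| Hereditary, context-free | iff no limit point | iff no infinite ascending chain |
| $\mathcal G_k(\mathcal R,\mathcal P)$, for all $k$ and $W$ | iff (C1) and (C2) | iff (C1) and (C2) |
| $\mathcal I_k$, no subset $ux^*v$ with $x\ne\varepsilon$ | yes | no |
| $\mathcal I_k^*$, no subset $u\{x,y\}^*v$ with $xy\ne yx$ | yes | no |

Béchet et al. (2004) suggested that unlearnability in related formalisms may come from an unbounded number of interactions between two words. For potentials, Corollary 22 makes this precise: sentence length must bound the number of dependencies on each single link, while the number of links is irrelevant.

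We make no claim about the efficiency of $\phi$. We also leave open the description of limit points when discontinuous dependencies may cross the boundary of an adjunct.
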